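# How Hard Is It to Explain a Forest of Bounded Depth?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bassan, Amir, Zehavi and Katz showed that four standard explainability queries on an ensemble of $k$ trees with $m$ leaves each take time about $m^k$. We determine how far this bound extends to their fifth query, the minimum sufficient reason. Let the trees have depth at most $h$, and put $\lambda=\min\{h,\log(kh)\}$. Under the Exponential Time Hypothesis, the optimal running time is $2^{\Theta(kh\lambda)}$ over the whole range $k\ge1$, $h\ge2$. When $h\ge400\log k$, we also obtain the full trade-off between time and accuracy: approximation within a factor $r\le\lambda$ takes time $2^{\Theta(kh\lambda/r)}$. For any constant number of balanced trees, even one, the exact problem therefore takes time $m^{\Theta(\log\log m)}$, and the best polynomial-time ratio is $\Theta(\log\log m)$. The reductions are deterministic and do not use the PCP theorem.

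## 1 Introduction

A sufficient reason for a prediction is a set of features whose values alone force that prediction. In a tree ensemble, one such reason is free: take every feature on the paths that the input follows. This *direct reason* can be far longer than necessary, so one would like a shortest reason.

Bassan et al. (2025) studied this task and four others. For $k$ trees with $m$ leaves each, they check sufficient reasons, find minimum contrastive reasons, count completions and compute Shapley values in time $m^k$, up to polynomial factors. They accordingly recommend a few deep trees over many shallow ones. The minimum sufficient reason (MSR) is the exception, because it is NP-hard for one tree (Barceló et al., 2020). That hardness result, however, places no limit on depth, whereas ensembles are commonly trained with one.

Three questions follow. (i) Does the $m^k$ bound extend to MSR for balanced trees? (ii) If not, how short a reason can be found in that time? (iii) How do the number and depth of the trees interact?

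**Our Contributions.** We answer these questions with upper and lower bounds that match up to a constant factor in the exponent. The lower bounds assume the Exponential Time Hypothesis (ETH). Below, $m=2^h$ is the number of leaves of a complete tree of depth $h$.

### 1.1 Negative Complexity Corollaries

- **The $m^k$ bound does not extend to MSR, even for balanced trees.** The exponent must grow by a factor $\Theta(\lambda)$. This factor ranges from $\log\log m$ for one tree to $\log m$ for many.
- **Approximation saves only what truncated search saves.** For $k\le m^{1/400}$, accepting a ratio $r\le\lambda$ divides the exponent by $\Theta(r)$. It is optimal to search the reasons of size at most $kh/r$ and otherwise return the direct reason.
- **Depth has a cost that the $m^k$ bound hides.** That bound is the same for all forests with $kh=M$. Among them, MSR takes time $2^{\Theta(M)}$ at depth two, and $2^{\Theta(M\log M)}$ at depth $\log M$ or more.

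### 1.2 Positive Complexity Corollaries

- **Balanced trees admit much better approximations.** In time $m^{O(k)}$, one can achieve ratio $O(\log k+\log\log m)$. The standard guarantee for greedily hitting all contrastive reasons is $O(k\log m)$.

The main text gives statements and proof sketches. Complete proofs are in the appendix.

## 2 Preliminaries

**Complexity Assumption.** A *formula of size $n$* is a nonempty CNF with at most $n$ variables and $n$ clauses, one to three literals per clause, and at most three occurrences per variable. ETH implies that, for some $\delta>0$, satisfiability of such formulas cannot be decided in time $O(2^{\delta n})$. This follows from the sparsification lemma (Impagliazzo et al., 2001) and the usual replacement of each variable by a cycle of copies.

**Setting.** Features and labels are Boolean, and logarithms are to base two. The input length is $|f|$. Running times quoted without a polynomial factor suppress one.

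## 3 Ensemble and Explanation Types

A *$(k,h)$-forest* $f$ consists of $k$ decision trees of depth at most $h$, where $h\ge2$. It outputs 1 exactly when at least $\lceil k/2\rceil$ trees do. Our lower bounds use this unweighted vote. Our algorithm also handles weighted votes.

A set $S$ is a *sufficient reason* for $(f,x)$ if $f(z)=f(x)$ for every $z$ that agrees with $x$ on $S$. Let $\mathrm{msr}(f,x)$ be the least size of such a set.

> **$r$-MSR (Approximate Minimum Sufficient Reason)**
> **Input:** A forest $f$ and an input $x$.
> **Output:** A number between $\mathrm{msr}(f,x)$ and $r\cdot\mathrm{msr}(f,x)$.

The case $r=1$ is the exact problem. Throughout, we write
$$\lambda=\min\{h,\log(kh)\},\qquad E=E(k,h,r)=\frac{kh\lambda}{r}.$$

## 4 Impact of Tree Count and Depth on Sufficient Reasons

**Table 1.** The complexity of MSR under ETH, with $m=2^h$.

| Number of trees | Time for exact MSR | Best ratio in time $m^{O(k)}$ |
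|---|---|---|
| constant | $m^{\Theta(\log\log m)}$ | $\Theta(\log\log m)$ |
| $k\le m^{1/400}$ | $m^{\Theta(k(\log k+\log\log m))}$ | $\Theta(\log k+\log\log m)$ |
| $k>m^{1/400}$ | $m^{\Theta(k\log m)}$ | $O(\log m)$; tightness open |

### 4.1 The Upper Bound

**Proposition 4.1.** *For $1\le r\le\lambda$, a sufficient reason of size at most $r\cdot\mathrm{msr}(f,x)$ can be found for a $(k,h)$-forest in time $2^{4E}\,\mathrm{poly}(|f|)$.*

*Proof Sketch.* The direct reason has size at most $kh$, so it suffices to search up to size $kh/r$. We either branch on contrastive reasons or enumerate subsets of the features that occur (Appendix A).

### 4.2 The Matching Lower Bound

To state a bound for all relative growth rates of the parameters, we index them by the size of $E$.

**Definition 4.2.** A triple of integers $(k,h,r)$ with $k\ge1$, $h\ge2$ and $1\le r\le\lambda$ is *admissible* if $r=1$ or $h\ge400\log k$. A *regime* is a sequence of admissible triples $(k_t,h_t,r_t)$, computable in time $\mathrm{poly}(t)$, with $t\le E(k_t,h_t,r_t)\le2t$ for all large $t$.

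**Theorem 4.3.** *Assume ETH. There is a constant $\varepsilon>0$ such that, for every regime, no algorithm solves $r_t$-MSR on $(k_t,h_t)$-forests for all large $t$ in time*
$$2^{\varepsilon E(k_t,h_t,r_t)}\,\mathrm{poly}(|f|).$$

*Proof Sketch.* We turn a formula of size $n$ into a forest of the prescribed shape, with $E=\Theta(n)$. For $h\ge400\log k$, we compose the two constructions of Section 5. For smaller $h$, we split the forest into blocks, each of which enforces a part of the formula (Appendix D).

**Corollary 4.4.** *Let $k=k(h)\le2^{h/400}$ be nondecreasing and computable in time $\mathrm{poly}(h)$, with $k(h+1)\le1.5\,k(h)$ for large $h$. For every integer $c\ge1$:*

1. *Ratio $\max\{1,\lambda/c\}$ is achievable in time $m^{4ck}\,\mathrm{poly}(|f|)$.*
2. *Under ETH, ratio $\varepsilon\lambda/(2c)$ is not achievable for all large $h$ in time $m^{ck}\,\mathrm{poly}(|f|)$.*

*In particular, for a constant number of complete trees, ETH rules out ratio $o(\log\log m)$ in polynomial time. It also implies that exact MSR for such forests is neither in P nor NP-hard.*

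## 5 From Formulas to Forests

A sufficient reason is a set that hits every contrastive reason (Ignatiev et al., 2020). We first build a hard hitting set instance, and then make a forest enforce it.

### 5.1 A Gap with a Small Verifier

**Definition 5.1.** An *$(s,w)$-verifier* $V$ over a set $U$ applies $s$ tests to a witness $y\in\{0,1\}^s$. Test $t$ reads a fixed set $J_t$ of at most $w$ bits. According to a table, it then rejects, passes, or *demands* an element of $U$. A witness is *valid* if no test rejects. The set $D(y)$ of demanded elements must be nonempty for every valid $y$. A set *hits $V$* if it meets $D(y)$ for every valid $y$, and $\mathrm{hit}(V)$ is the least size of such a set.

**Proposition 5.2.** *There is a constant $c_0$ with the following property. From a formula $\varphi$ of sufficiently large size $n$, one can construct in time $2^{o(n)}$ an $(s,w)$-verifier $V$ and an integer $d$, with*
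$$s\le n^{1/5},\qquad w\le4\log n,\qquad d\le c_0n/\log n.$$
*If $\varphi$ is satisfiable, then $\mathrm{hit}(V)\le d$. Otherwise, $\mathrm{hit}(V)>d\log^2n$.*

*Proof Sketch.* We encode each assignment by at most $d$ elements. A set of $d\log^2n$ elements determines only $n^{o(1)}$ candidate assignments, and their bits can be read locally. A witness exhibits one falsified clause for each candidate (Appendix B).

The gap grows with $n$, yet $d\log n$ remains linear in $n$. This is what makes the dependence on $r$ tight.

### 5.2 Protecting Auxiliary Features

The witness must be stored in auxiliary features, which a sufficient reason may also fix. Bassan et al. point out that earlier reductions overlooked this possibility. Our reduction must withstand the fixing of $\Omega(kh)$ auxiliary features. This is the best possible order, since $kh$ features determine the whole forest's output.

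**Definition 5.3.** A *guard of strength $B$* for $V$ is a collection of trees over $U\cup A$, where $A$ is a set of new features. It comes with an integer baseline $\theta\ge0$ smaller than the number of trees. Its *excess* $g(z)$ is the number of trees that output 1, minus $\theta$. We require:

- **(G1)** If $z$ is zero on $A$, then $g(z)=0$.
- **(G2)** If $g(z)\ge1$, then $z$ is one on all of $D(y)$ for some valid $y$.
- **(G3)** For each valid $y$ and each $X\subseteq A$ with $|X|<B$, some assignment to $A$ is zero on $X$ and gives $g(z)\ge1$ whenever $z$ is one on $D(y)$.

**Proposition 5.4.** *Every $(s,w)$-verifier has the following guards of depth at most $h$.*

1. *If $K\ge1$ and $h\ge4s$: a guard with $K$ trees and strength $K\lfloor h/2\rfloor$, constructible in time $\mathrm{poly}(K,h,2^s,|V|)$.*
2. *If $K\ge2s^2$ and $h\ge50(w+\log K)$: a guard with $2K$ trees and strength $Kh/20$, constructible in time $\mathrm{poly}(K,h,2^w,|V|)$.*

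*Proof Sketch.* A deep tree can hold many copies of the entire witness. For shallow trees, we run the verifier along a linked list of interchangeable cells, which can avoid any damaged cells. The vote rewards the start of a list and penalizes every inconsistency (Appendix C).

## 6 Practical Implications

The preference for a few deep trees should depend on the query. Trading count for depth at fixed $kh$ leaves the $m^k$ bound unchanged, but can increase the exponent for MSR by a factor of order $\log(kh)$. The results also justify a simple anytime method: search by increasing size and keep the direct reason as a fallback. For $k\le m^{1/400}$, its worst-case trade-off is optimal up to constants in the exponent.

## 7 Related Work

The closest works are Bassan et al. (2025) and Ordyniak et al. (2024; 2025). The former places MSR in XNP for the parameter $k$. The latter prove fixed-parameter tractability in the number and size of the trees, and hence in $k+h$, along with hardness for other parameters. Their classifications leave the exponent and the approximation ratio undetermined. Direct reasons are studied by Audemard et al. (2021; 2022). Kozachinskiy (2023) proves inapproximability for the different notion of probabilistic sufficient reasons.

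Our proofs borrow several ideas. Grouping variables to obtain slightly superexponential bounds follows Lokshtanov et al. (2018). Encoding assignments as sets and refuting every encoded candidate goes back to Umans (1999). The local reading procedure in Appendix B adapts the tensor decoding of Gopalan et al. (2011) and Hemenway et al. (2017), including the latter's use of a locally decodable code. Our inner code is a random tree code, decoded sequentially as in Wozencraft (1957). Protecting elements by duplication is standard in interdiction (Grüne and Wulf, 2025).

Gap reductions for parameterized Set Cover include Karthik et al. (2019), Guruswami and Ren (2026), and Lin and Zheng (2026). The last also uses list-recoverable codes. Those works concern an optimum that is small relative to the instance. Our embedding needs sets much smaller than the optimum, together with a small verifier for them.

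## 8 Limitations and Future Work

The exact bound covers all shapes, but the approximation lower bound requires $h\ge400\log k$. We do not know the trade-off for shallower forests. Our results are asymptotic and worst-case, and we have not optimized the constants. Forests trained on real data may be much easier.

## 9 Conclusion

Under ETH, minimum sufficient reasons in depth-limited forests cost a factor $\Theta(\min\{h,\log(kh)\})$ more in the exponent than the $m^k$ bound. For sufficiently deep trees, removing this factor from the running time requires losing it in the approximation ratio.

---

# Appendix

## A Proof of Proposition 4.1

To test a set $S$, enumerate the at most $2^{kh}$ ways to choose one path per tree. The set is insufficient exactly when some choice is mutually consistent, agrees with $x$ on $S$, and votes against $f(x)$. In that case, let $\Delta$ be the set of features on which these paths disagree with $x$. Then $|\Delta|\le kh$ and $\Delta\cap S=\emptyset$. Every sufficient reason meets $\Delta$, because flipping $\Delta$ changes the prediction.

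Put $j=kh/r\ge1$. We find a minimum reason, if its size is at most $j$, as follows.

- If $\lambda=\log(kh)$, start from $S=\emptyset$ and branch on the elements of $\Delta$, to depth $\lfloor j\rfloor$. This tests at most $2(kh)^j$ sets.
- If $\lambda=h$, test all subsets of size at most $j$ of the at most $k2^h$ features that occur. There are at most $(ek2^h/j)^j\le(e2^h)^j$ of them, since $r\le h$.

In both cases the time is at most $2^{kh+(\lambda+2)j}\,\mathrm{poly}(|f|)\le2^{4E}\,\mathrm{poly}(|f|)$. If no reason is found, then $\mathrm{msr}(f,x)>kh/r$, and the direct reason achieves ratio $r$. ∎

## B Proof of Proposition 5.2

Let $a\ge10$ be an integer constant, to be fixed in Section B.4. We assume that $n$ is large in terms of $a$.

### B.1 Encoding Assignments

For an integer $b$, put $p=2^b$ and $\eta=\lceil p/(2a)\rceil$. Choose the least $b$ with $\eta^ab\ge n$. Then $b=\Theta(\log n)$ and $p^a=\Theta(n/\log n)$. In particular, $n^{\Omega(1)}\le p\le n^{1/a}$. Let $\mathbb F$ be the field of order $p$, and let $H$ consist of its first $\eta$ elements. Set
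$$d=ap^a,\quad R=\lceil\log^3n\rceil,\quad \sigma=Rp,\quad L=8R,\quad \tau=\lceil\log(L^2\log n)\rceil.$$
Thus $d=O(n/\log n)$ and $\tau=O(\log\log n)$.

Store the variables of $\varphi$ in order at the points of $H^a$, with $b$ variables per point and unused bits zero. An assignment $\alpha$ becomes a map $H^a\to\mathbb F$. Interpolation extends it to a polynomial $P_\alpha$ of total degree at most $a(\eta-1)<p/2$.

Let $\mathcal G$ be the set of univariate polynomials of degree below $p/2$. Identify each with its string of $p$ values. Given a map $\chi$ from strings over $\mathbb F$ of length at most $p$ to $[p^7]$, define, for $G\in\mathcal G$ and $Q\subseteq[p^7]$,
$$\mathrm{code}(G)=\{\chi(\pi):\pi\text{ is a nonempty prefix of }G\},$$
$$\mathrm{List}(Q)=\{G\in\mathcal G:\mathrm{code}(G)\subseteq Q\}.$$

**Lemma B.1.** *In time $2^{o(n)}$ one can find a map $\chi$, with a description of length $\mathrm{poly}(p)$, such that for every $Q$ with $|Q|\le\sigma$, $\mathrm{List}(Q)$ has at most $L$ members and is computable in time $\mathrm{poly}(p)$.*

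*Proof.* Put $j=4\sigma\le p^2$. Encode the strings injectively in the field of order $2^{pb+1}$. Let $\chi$ be a random polynomial of degree below $j$ over that field, truncated to $7b$ output bits. Its values are uniform and $j$-wise independent.

Call a nonempty string *alive* if all its nonempty prefixes map into $Q$. If at least $j$ strings are alive, then so is some prefix-closed set of exactly $j$ nonempty strings. There are at most $(jp)^j\le p^{3j}$ such sets, since each can be built by repeatedly extending an earlier string, or the empty string, by one symbol. Each maps into a fixed $Q$ with probability at most $(\sigma/p^7)^j\le p^{-5j}$.

It suffices to consider the at most $p^{7\sigma}$ sets $Q$ of size exactly $\sigma$. The union bound gives failure probability at most $p^{7\sigma-2j}<1$. Hence some $\chi$ leaves fewer than $4\sigma$ strings alive for every $Q$.

Breadth-first search lists the alive strings in time $\mathrm{poly}(p)$. Distinct members of $\mathcal G$ agree in fewer than $p/2$ places, so their prefixes of length at least $p/2$ are all distinct. Therefore $|\mathrm{List}(Q)|\le4\sigma/(p/2)=L$. Trying all $\chi$ and all $Q$ takes time $2^{O(p^4)}=2^{o(n)}$. ∎

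A *line of direction $i$* is obtained by fixing every coordinate of $\mathbb F^a$ except the $i$-th. Let $U$ consist of the pairs $(\ell,u)$, where $\ell$ is such a line and $u\in[p^7]$. Encode $\alpha$ by
$$S_\alpha=\{(\ell,u):u\in\mathrm{code}(P_\alpha|_\ell)\}.$$
There are $ap^{a-1}$ lines, so $|S_\alpha|\le d$.

### B.2 Reading an Assignment Locally

A *view* is a set $\Lambda$ of lines, with a set $Q_\ell\subseteq[p^7]$ of size at most $\sigma$ for each $\ell\in\Lambda$. An assignment $\alpha$ *fits* the view if $P_\alpha|_\ell\in\mathrm{List}(Q_\ell)$ for all $\ell\in\Lambda$.

Fix tuples $T_1,\dots,T_a\in\mathbb F^\tau$. For $v\in\mathbb F^a$, let $\mathcal L_i(v)$ consist of the lines
$$(v_1,\dots,v_{i-1},\,*\,,t_{i+1},\dots,t_a),\qquad t_j\text{ an entry of }T_j.$$
The set $\mathcal L_1=\mathcal L_1(v)$ does not depend on $v$.

A line $\ell$ of direction $i$ is *clear* if $\ell\in\Lambda$ and every two members of $\mathrm{List}(Q_\ell)$ differ at some entry of $T_i$. A point $v$ is *clear* if all lines in $\bigcup_i\mathcal L_i(v)$ are clear. There are at most $a\tau^{a-1}$ such lines.

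Suppose that $\mathcal L_1\subseteq\Lambda$. A *guess* chooses one member of $\mathrm{List}(Q_\ell)$ for each $\ell\in\mathcal L_1$. The number of guesses is at most
$$L^{\tau^{a-1}}=2^{O((\log\log n)^a)}=n^{o(1)}.\tag{1}$$

A guess determines a value $\mathrm{val}(v)$ at each clear point. For $i=2,\dots,a$ in turn, assign a polynomial to each $\ell\in\mathcal L_i(v)$ as follows. For each entry $t$ of $T_i$, the point of $\ell$ with $i$-th coordinate $t$ lies on a line of $\mathcal L_{i-1}(v)$. That line's polynomial, evaluated at $v_{i-1}$, proposes a value for the point. Assign to $\ell$ the member of $\mathrm{List}(Q_\ell)$ that takes all the proposed values, or zero if there is none. At most one member qualifies, because $\ell$ is clear. Finally, $\mathcal L_a(v)$ is a single line, and $\mathrm{val}(v)$ is the value of its polynomial at $v_a$.

A *probe* at $u\in H^a$ consists of a vector $e\ne0$ and $p/2$ distinct scalars $\mu$ such that all the points $u+\mu e$ are clear. Under a guess, the probe interpolates the pairs $(\mu,\mathrm{val}(u+\mu e))$ by a member of $\mathcal G$ and *reads* its value at zero.

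**Lemma B.2.** *If $\alpha$ fits the view, there is a guess under which every probe at every $u$ reads $P_\alpha(u)$.*

*Proof.* Guess the restrictions of $P_\alpha$. By induction on $i$, each line of $\mathcal L_i(v)$ receives the restriction of $P_\alpha$. Hence $\mathrm{val}(v)=P_\alpha(v)$ at all clear points. The polynomial $\mu\mapsto P_\alpha(u+\mu e)$ has degree below $p/2$, so interpolation recovers it. ∎

### B.3 Refutations

A *refutation* consists of:

1. a view with at most $p^2$ lines;
2. tuples $T_1,\dots,T_a$ with $\mathcal L_1\subseteq\Lambda$;
3. for every guess, a clause of $\varphi$ and a probe at the point storing each of its variables, such that the bits read falsify the clause.

Its *demand set* is
$$D=\{(\ell,u):\ell\in\Lambda,\ u\notin Q_\ell\}.$$
This set is nonempty because $\sigma<p^7$.

**Lemma B.3.** *If $\alpha$ satisfies $\varphi$, then $S_\alpha$ meets every demand set.*

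*Proof.* If $S_\alpha$ misses $D$, then $\alpha$ fits the view. By Lemma B.2, the clause attached to some guess is falsified by $\alpha$, a contradiction. ∎

**Lemma B.4.** *If $\varphi$ is unsatisfiable and $S\subseteq U$ has size at most $d\log^2n$, then $S$ misses some demand set.*

*Proof.* Put $Q_\ell=\{u:(\ell,u)\in S\}$, and start with the view containing all lines with $|Q_\ell|\le\sigma$. It omits at most $d\log^2n/\sigma\le ap^{a-1}/\log n$ lines.

Choose $v$ and all entries of the $T_i$ independently and uniformly. Fix $i$ and the positions of $t_{i+1},\dots,t_a$ in their tuples. The resulting line of $\mathcal L_i(v)$ is uniform among the $p^{a-1}$ lines of direction $i$, and is independent of $T_i$. It is omitted with probability at most $a/\log n$. If it is present, two members of its list agree on all of $T_i$ with probability at most $L^22^{-\tau}\le1/\log n$. Consequently,
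$$\Pr[v\text{ is not clear}]\le\frac{a\tau^{a-1}(a+1)}{\log n}\le\frac14.$$
Fix tuples for which at most $p^a/4$ points are not clear. Some point is clear, so the view contains $\mathcal L_1$.

For each $u\in H^a$, the sets $\{u+\mu e:\mu\ne0\}$ partition $\mathbb F^a\setminus\{u\}$ into at least $p^{a-1}$ parts. Some part has at most $p/4$ points that are not clear, and hence at least $p-1-p/4\ge p/2$ clear points. So $u$ has a probe. Fix one probe for each $u$.

Under any guess, these probes read a complete assignment. It falsifies some clause, because $\varphi$ is unsatisfiable. Attach that clause and its probes to the guess.

Now delete every line except those in $\mathcal L_1$ and those in $\mathcal L_i(v)$ for points $v$ of attached probes. The guesses and the attached readings are unchanged. By (1), at most $p\cdot n^{o(1)}\le p^2$ lines remain. We have obtained a refutation whose demand set misses $S$. ∎

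### B.4 The Verifier

Write a refutation in a fixed format. Use $p^2$ slots for the view, repeating entries if necessary. Each holds the name of a line and the $p^7$-bit indicator of its set. Use $p$ slots for the guesses, in lexicographic order, each holding a clause and its probes. Unused slots hold an arbitrary clause of $\varphi$.

By Lemma B.1 and (1), a circuit of size $\mathrm{poly}(p)$ checks every requirement except that the listed clauses belong to $\varphi$. The exponent of this polynomial does not depend on $a$. Indeed, for large $n$, the number of guesses, the quantity $a\tau^{a-1}$, and the length of a point's name are all at most $p$.

The witness consists of the refutation and the values of all gates of this circuit. There are three kinds of test.

- Tests of at most three bits check the gates and the output.
- One test per clause slot checks that the clause belongs to $\varphi$.
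- One test per view slot and $u\in[p^7]$ reads the line name $\ell$ and the indicator bit of $u$. It rejects a malformed name, and otherwise demands $(\ell,u)$ if the bit is zero.

Each test reads at most $4\log n$ bits, so its table has polynomial size. After padding, $s\le p^{c_1}$ for an absolute constant $c_1$. Fix $a\ge\max\{10,5c_1\}$, so that $s\le n^{1/5}$. The sets $D(y)$ of valid witnesses are exactly the demand sets of refutations. Lemmas B.3 and B.4 complete the proof. ∎

## C Proof of Proposition 5.4

We describe trees as query procedures. A feature already queried on a path is not queried again.

**Deep trees.** Give each of the $K$ trees $\lfloor h/2\rfloor$ private *copies*. Each copy consists of a flag feature and $s$ data features. The tree queries its flags in order, and outputs 0 if all are zero. At the first raised flag, it reads that copy's data $y$. It outputs 1 exactly when $y$ is valid and all features of $D(y)$ are one. The depth is at most $h/2+2s\le h$.

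Take $\theta=0$. Properties (G1) and (G2) are immediate. A set of fewer than $K\lfloor h/2\rfloor$ features misses some copy entirely. Raising only its flag and writing only its data gives (G3).

**Shallow trees.** Create $K$ *cells*. A cell is either idle or has a state with these fields:

- three pointers to cells, called $\mathrm{owner}$, $\mathrm{next}$ and $\mathrm{head}$;
- a position $(t,i)\in[s]^2$;
- a memory bit;
- a buffer of $w$ bits, interpreted as an assignment to $J_t$.

Since $K\ge2s^2$, a state takes $W\le w+4\log K+5$ bits. Give each cell $\rho=\lfloor h/8\rfloor$ copies, each with a flag and $W$ data features. Its state is the data of the first copy with a raised flag. It is idle if there is no such copy or that data is malformed. Reading a cell costs at most $\rho+W$ queries.

A cell $c$ is a *root* if it has position $(1,1)$ and $\mathrm{owner}(c)=\mathrm{head}(c)=c$. Idle cells are *consistent*. A cell $c$ at position $(t,i)$ is consistent if all of the following hold.

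1. Test $t$ does not reject the buffer. If it demands $u$, then $z_u=1$.
2. The cell $\mathrm{head}(c)$ is not idle. If $i\in J_t$, its memory bit equals the entry for $i$ in the buffer of $c$.
3. Unless $(t,i)=(s,s)$, the cell $c'=\mathrm{next}(c)$ is not idle, has the same owner, and has the lexicographically next position. Moreover:
   - if $i<s$, then $c'$ has the same buffer and $\mathrm{head}(c')=\mathrm{next}(\mathrm{head}(c))$;
   - if $i=s$, then $\mathrm{head}(c')=\mathrm{owner}(c)$.

Each cell gets two trees. One tests whether it is a root, and the other whether it is consistent. They read at most three cells and one feature of $U$. Their depth is at most $3(\rho+W)+1\le h$, and their size is $\mathrm{poly}(K,h,2^w)$. With $\theta=K$,
$$g=\#\{\text{roots}\}-\#\{\text{inconsistent cells}\}.$$

*(G1).* If all auxiliary features are zero, every cell is idle, so $g=0$.

*(G2).* Suppose $g\ge1$. Every inconsistent cell has exactly one owner, so some root $o$ owns no inconsistent cell. Following $\mathrm{next}$ from $o$ yields a consistent cell $c_{t,i}$ at every position. Induction using condition 3 shows that $\mathrm{head}(c_{t,i})=c_{1,i}$.

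Let $y_i$ be the memory bit of $c_{1,i}$. For fixed $t$, all the cells $c_{t,i}$ have the same buffer. By condition 2, it represents $y|_{J_t}$. By condition 1, $y$ is valid and $z$ is one on $D(y)$.

*(G3).* We have $\rho\ge h/10$. A set $X$ of fewer than $Kh/20$ features therefore touches all $\rho$ copies of fewer than $K/2$ cells. At least $s^2$ cells retain an untouched copy. Name $s^2$ of them $c_{t,i}$ and link them in lexicographic order. In the untouched copy of $c_{t,i}$, write position $(t,i)$, owner $c_{1,1}$, head $c_{1,i}$, memory bit $y_i$ and buffer $y|_{J_t}$, and raise the flag. Set all other auxiliary features to zero. If $z$ is one on $D(y)$, there is one root and no inconsistent cell. ∎

## D Proofs of Theorem 4.3 and Corollary 4.4

### D.1 Assembling Guards

**Lemma D.1.** *Take guards of depth at most $h$ and strength $B$ for verifiers $V_j$ over a common set $U$. Suppose that their auxiliary sets $A_j$ are disjoint and that they have at most $\lceil k/2\rceil$ trees in total. Adding constant trees gives a $(k,h)$-forest $f$ such that:*

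1. *every subset of $U$ that hits all the $V_j$ is a sufficient reason for $(f,\mathbf0)$;*
2. *for every sufficient reason $S$ and every $j$, either $S\cap U$ hits $V_j$ or $|S\cap A_j|\ge B$.*

*Proof.* Let $\theta$ be the sum of the baselines. Add $\lceil k/2\rceil-\theta-1\ge0$ trees that always output 1. There are now at most $2\lceil k/2\rceil-1\le k$ trees. Fill the remaining places with trees that always output 0.

The forest outputs 1 exactly when the excesses sum to at least 1. Thus (G1) gives $f(\mathbf0)=0$, and (G2) gives the first claim. If the second claim fails, $S$ misses $D(y)$ for a valid witness of $V_j$ and $|S\cap A_j|<B$. Set $D(y)$ to one, apply (G3) with $X=S\cap A_j$, and set everything else to zero. The other guards have excess zero. This input vanishes on $S$ and has label 1, a contradiction. ∎

### D.2 The Reduction

**Lemma D.2.** *There is an integer constant $C$ with the following property. Given a formula $\varphi$ of sufficiently large size $n$ and an admissible triple with $Cn\le E\le2Cn$, one can construct in time $2^{o(n)}$ a $(k,h)$-forest $f$ and an integer $d$. If $\varphi$ is satisfiable, then $\mathrm{msr}(f,\mathbf0)\le d$. Otherwise, $\mathrm{msr}(f,\mathbf0)>rd$.*

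*Proof.* Let $h_0$ be a sufficiently large absolute constant, and take $C>\max\{200c_0,10^6,14h_0^2\}$. Put $M=kh$. Since $r\le\lambda$, we have $M\le E\le2Cn$.

**Case 1: $h\ge400\log k$.** For large $n$, we have $r\le\lambda\le\log M\le2\log n$. As $M\lambda\ge Cn$, also $M\ge n/(2\log n)$. Take $V$ and $d$ from Proposition 5.2. Then
$$rd=\frac{M\lambda}{E}\,d\le\frac{2M\log n}{Cn}\cdot\frac{c_0n}{\log n}<\frac M{100}.$$

If $h\ge4s$, use the first guard of Proposition 5.4 with $K=\lceil k/2\rceil$. Its strength is at least $M/6$.

Otherwise, $k>M/(4n^{1/5})\ge n^{3/4}$. Put $K=\lfloor k/4\rfloor$. Then $K\ge2s^2$ and $w\le6\log k$, so $50(w+\log K)\le h$. The second guard applies and has strength at least $M/100$.

Apply Lemma D.1. If $\varphi$ is satisfiable, there is a reason of size at most $d$. If not, every reason has size at least $M/100$ or greater than $d\log^2n$. Both bounds exceed $rd$. The construction takes time $2^{o(n)}$.

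In the remaining cases, $h<400\log k$, so $r=1$. Also $kh^2\ge E\ge Cn$, which forces $k\to\infty$ as $n\to\infty$.

**Case 2: $h_0\le h<400\log k$.** Put $\nu=\lfloor h/1000\rfloor$ and $q=2^\nu$. Add unused variables if necessary, and split the variables into $d=\lceil n/\nu\rceil$ groups of size $\nu$. Let $U=[d]\times\{0,1\}^\nu$, whose elements are assignments to single groups. Define a family $\mathcal H$ with two kinds of set:

- for each group $i$, the set $\{i\}\times\{0,1\}^\nu$;
- for each clause, the set of group assignments that make one of its literals true.

A hitting set of size at most $d$ must choose exactly one assignment per group. So one exists exactly when $\varphi$ is satisfiable.

Charge each group set to its group, and each clause set to the group of its first variable. Group $i$ is charged at most $3\nu+1$ sets, each nonempty and of size at most $3q$. The two elements $(i,0^\nu)$ and $(i,1^\nu)$ together hit all of them.

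Put $s=3q$, $w=3\nu$, $K=2s^2$ and $N=\lfloor Kh/40\rfloor$. Partition the groups into $\lceil d/N\rceil$ blocks of at most $N$ groups. For $h\ge h_0$, a block is charged at most $N(3\nu+1)\le2^w$ sets. They are the demand sets of an $(s,w)$-verifier: the first $w$ witness bits name a set, and test $t$ demands its $t$-th element if there is one. Unused names are rejected.

Since $50(w+\log K)\le300\nu\le h$, each block has a guard with $2K$ trees and strength $Kh/20\ge2N$. Using $q^2\le2^{h/500}\le k^{4/5}$, the total number of trees is
$$2K\Big\lceil\frac dN\Big\rceil\le\frac{100d}{h}+36q^2\le\frac{2\cdot10^5\,n}{h^2}+1+36k^{4/5}\le\frac k2.$$

Apply Lemma D.1. Every hitting set of $\mathcal H$ is a sufficient reason. Conversely, take a sufficient reason $S$. If it misses a set charged to some block, it contains at least $2N$ auxiliary features of that block. Replace them by $(i,0^\nu)$ and $(i,1^\nu)$ for every group $i$ of the block. Doing this for every such block, and discarding the remaining auxiliary features, gives a hitting set of size at most $|S|$. Thus $\mathrm{msr}(f,\mathbf0)\le d$ exactly when $\varphi$ is satisfiable. The construction takes polynomial time.

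**Case 3: $h<h_0$ and $h<400\log k$.** Here $k\ge14n$. The textbook reduction from 3-SAT gives a graph with at most $7n$ edges and an integer $d$, such that a vertex cover of size at most $d$ exists exactly when $\varphi$ is satisfiable. For each edge $uv$, take a depth-two tree computing $z_u\wedge z_v$. Pad as in Lemma D.1, with baseline zero, so that $f$ is their disjunction. The sufficient reasons for $(f,\mathbf0)$ are exactly the vertex covers. ∎

### D.3 Concluding the Proofs

*Proof of Theorem 4.3.* Choose a rational $0<\varepsilon\le\min\{1,\delta/(3C)\}$. Suppose that an algorithm as in the theorem exists for some regime. Given a formula of size $n$, apply Lemma D.2 to the triple with index $t=Cn$, and run the algorithm. Its answer is at most $rd$ exactly when the formula is satisfiable. Since $|f|=2^{o(n)}$, the total time is $2^{2\varepsilon Cn+o(n)}=O(2^{\delta n})$. This contradicts ETH. ∎

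*Proof of Corollary 4.4.* Part 1 is Proposition 4.1.

For part 2, put $r(h)=\lfloor\varepsilon\lambda/c\rfloor$. For large $h$, the triple $(k(h),h,r(h))$ is admissible, $r(h)\ge\varepsilon\lambda/(2c)$, and $2^{\varepsilon E}\ge m^{ck}$. Moreover, $E$ tends to infinity and at most doubles when $h$ increases by one. Taking the least sufficiently large $h$ with $E\ge t$ therefore defines a regime, and Theorem 4.3 applies.

For constant $k$, we have $\lambda=\log\log m+O(1)$. Padding the trees to complete trees preserves $\mathrm{msr}$ and gives input length $m^{O(1)}$. Hence part 2 excludes every polynomial-time algorithm with ratio $o(\log\log m)$, including exact algorithms. Finally, Proposition 4.1 solves the exact problem in time $m^{O(\log\log m)}$. If it were NP-hard, 3-SAT would have a quasipolynomial-time algorithm, contradicting ETH. ∎
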